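# Sharp PAC-Bayesian Bounds for Message Passing Graph Neural Networks: Walk Counts, Singular Values and Logarithmic Dependence on Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve the margin bounds of Liao, Urtasun and Zemel (2021) for graph convolutional networks (GCNs) and for message passing networks (MPGNNs) with shared weights and arbitrary Lipschitz nonlinearities. Consider an MPGNN of depth $l$, width $h$ and stable ranks at most $r$, whose output scale is $\kappa$ times its margin. Their bound requires at least order $l^2h\log(lh)\,r\kappa^2$ samples. We show that order
$$h^2\log(1+\kappa^2r/h)+hr\log l$$
suffice. Our output scale depends on the average number of walks in the training graphs, and no bound on the degrees is assumed. A finer form of the result depends on the individual singular values. We also prove lower bounds. Up to absolute constants, the first term is necessary on every graph on which message passing is not contractive, and the second is necessary for deep networks on graphs of large degree. The main tool is a weight perturbation whose effect does not accumulate when the same matrix is applied repeatedly.

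## 1 Introduction

Graph neural networks (GNNs) compute node representations by repeating a local update. GCNs (Kipf & Welling, 2017) use a new weight matrix in each round, while MPGNNs (Dai et al., 2016) reuse a single matrix. A generalization theory for these models has to account for the graph, the weights and the number of rounds.

Garg et al. (2020) bounded the Rademacher complexity of MPGNNs. Liao et al. (2021) obtained PAC-Bayes bounds for both models by extending the method of Neyshabur et al. (2018). These results involve a power of the maximum degree, which Ju et al. (2023) and Sun & Lin (2024) replaced by a power of the spectral norm of the aggregation matrix. Yi (2026) and Liang et al. (2026) have since studied anisotropic posteriors. All of these PAC-Bayes bounds on the generalization gap are at least linear in a product of norms, and they carry a further factor of at least $l$. We ask which of these dependencies are real.

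Our main result, Theorem 3.5, concerns MPGNNs in the full generality of Liao et al. It removes the factor $l$, leaving an additive $\log l$ for each singular value of the shared matrix that is close to the largest one. Every singular value enters logarithmically, and those below a margin-dependent threshold do not enter at all. The graph appears only through its average walk counts. The same argument improves the GCN bound.

We complement this with lower bounds. In the regimes stated in Corollary 4.3, they determine the worst-case generalization gap of MPGNNs up to absolute constants.

The proof has two ingredients. First, we shrink the perturbation in the directions that a weight matrix nearly preserves, so that any new error is paid for by a loss of signal. Shamir (2026) uses this kind of accounting for feedforward networks, in expectation over a fresh random compression of each layer. Our version is a deterministic matrix inequality, so one perturbation can be reused at every step and node, and its KL cost is paid once. Second, we use a heavy-tailed matrix prior, under which a large singular value has logarithmic cost.

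Section 2 fixes the setting. Section 3 states the bounds and compares them with earlier ones. Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Analysis Setup

A sample $z=(A,X,y)$ consists of the adjacency matrix of a simple undirected graph on $n$ nodes, features $X\in\mathbb R^{n\times h_0}$, and one of $K$ labels. The number $n$ may vary between samples. Node states are row vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for the all-ones column, and $\log_+x=\max(0,\log x)$. The column $\bar x\in\mathbb R^n$ lists the feature norms, $\bar x[v]=|X[v,:]|$.

A nonzero matrix $W$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, normalized singular values $s_j=\sigma_j/\sigma_1$, and stable rank $\sum_js_j^2=\|W\|_F^2/\|W\|^2$. We assume the following.

- **A1.** The training set $S=\{z_1,\dots,z_m\}$ is drawn i.i.d. from a distribution $\mathcal D$.
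- **A2.** Each weight matrix is nonzero and has at most $h$ rows and $h$ columns.

Liao et al. also assume that feature norms are at most $B$ and degrees at most $d-1$. We use $B$ and $d$ only in comparisons.

### 2.2 Graph Neural Networks

**GCNs.** Let $\tilde L=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the degree matrix of $A+I$. Starting from $H_0=X$,
$$H_k=\mathrm{ReLU}(\tilde LH_{k-1}W_k)\quad(1\le k<l),\qquad f_w(X,A)=\tfrac1n\mathbf 1^\top H_{l-1}W_l .$$
We define the *output scale* as
$$\Omega_w(z)=\Big(\prod_{i=1}^l\|W_i\|\Big)\frac{\mathbf 1^\top\tilde L^{l-1}\bar x}{n}.$$

**MPGNNs.** Fix maps $\phi,\rho,g:\mathbb R^h\to\mathbb R^h$ that vanish at $0$ and have Lipschitz constants at most $C_\phi,C_\rho,C_g$. They act on each row and need not be entrywise. Starting from $H_0=0$,
$$H_k=\phi\big(XW_1+\rho(A\,g(H_{k-1}))W_2\big)\quad(1\le k<l),\qquad f_w(X,A)=\tfrac1n\mathbf 1^\top H_{l-1}W_o .$$
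This is the model of Liao et al., with their incidence matrices multiplied out. With $\mathcal C=C_\phi C_\rho C_g\|W_2\|$, its output scale is
$$\Omega_w(z)=C_\phi\|W_1\|\|W_o\|\sum_{k=0}^{l-2}\mathcal C^k\,\frac{\mathbf 1^\top A^k\bar x}{n}.$$
For unit features the last fraction is $\omega_k=\mathbf 1^\top A^k\mathbf 1/n$, the average number of walks of length $k$ from a node.

**Margin loss.** The margin is $\mu_w(z)=f_w(X,A)[y]-\max_{j\ne y}f_w(X,A)[j]$. The test error is $L_{\mathcal D,0}(f_w)=\mathbb P(\mu_w(z)\le0)$, and $L_{S,\gamma}(f_w)$ is the fraction of $S$ with margin at most $\gamma$. We measure each margin against the scale of its own graph:
$$\hat L_\kappa(f_w)=\frac1m\,\#\{i:\mu_w(z_i)\le\Omega_w(z_i)/\kappa\}.$$
Our theorems hold for all $\kappa\ge1$ simultaneously. They therefore imply bounds of the usual form, because
$$\hat L_\kappa(f_w)\le L_{S,\gamma}(f_w)\qquad\text{for}\quad\kappa=\max\big(1,\ \max_i\Omega_w(z_i)/\gamma\big).\tag{1}$$

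### 2.3 Background of PAC-Bayes Analysis

We use a standard variant of the inequality of McAllester (2003).

**Theorem 2.1.** *Fix a prior $P$ on hypotheses $\vartheta$, a loss $\ell(\vartheta,z)\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every distribution $Q$ satisfies*
$$\mathbb E_{\vartheta\sim Q}\Big[\mathbb E_z\ell(\vartheta,z)-\frac1m\sum_i\ell(\vartheta,z_i)\Big]\le\sqrt{\frac{D_{\rm KL}(Q\|P)+\log(2/\delta)}m}.$$

## 3 Generalization Bounds

For $t\ge1$, we measure the complexity of a matrix by
$$\Lambda_t(W,\kappa)=\sum_j\log_+\frac{\kappa\,s_j}{\sqrt{1-s_j^2+1/t}} .$$
If $W$ has stable rank at most $r$, then (Appendix A.4)
$$\Lambda_t(W,\kappa)\le\frac h2\log\Big(1+\frac{2\kappa^2r}h\Big)+r\log t\le r(\kappa^2+\log t).\tag{2}$$

We call $W'$ an *$(\epsilon,t)$-perturbation* of $W$ if
$$T_\epsilon(W,W')=\begin{pmatrix}W&(W'-W)/\epsilon\\0&W'\end{pmatrix}\quad\text{has}\quad\|T_\epsilon(W,W')\|\le\sqrt{1+1/t}\,\|W\|,$$
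and $\|W'\|\ge\big(1-\frac1{6(t+1)}\big)\|W\|$. The matrix $T_\epsilon$ propagates a signal together with its error magnified by $1/\epsilon$. The next lemma shows that such perturbations are cheap even when $t$ is large.

**Lemma 3.1 (Prior and Posterior).** *There is a distribution $P_h$ on $\mathbb R^{h\times h}$ with the following property. For all $W\neq0$, $\epsilon\in(0,1]$ and $t\ge1$, some distribution $Q$ supported on $(\epsilon,t)$-perturbations of $W$ satisfies*
$$D_{\rm KL}(Q\|P_h)\le52h\,\Lambda_t(W,40/\epsilon)+2\log\big(1+\big|\log_2\|W\|\big|\big).$$

To build $Q$, we discard small singular values, as in Arora et al. (2018). We then add noise multiplied on both sides by the *defect operators* of the truncated matrix, a notion from the theory of contractions (Sz.-Nagy & Foias, 1970). Both the noise and the prior come from the matrix $t$ distribution (Dickey, 1967).

### 3.1 PAC-Bayes Bounds of GCNs

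**Lemma 3.2 (GCN Perturbation Bound).** *If each $W_i'$ is an $(\epsilon,l)$-perturbation of $W_i$, then for every $z$,*
$$|f_{w'}(X,A)-f_w(X,A)|\le2\sqrt e\,\epsilon\,\Omega_w(z),\qquad\tfrac12\Omega_w(z)\le\Omega_{w'}(z)\le2\sqrt e\,\Omega_w(z).\tag{3}$$

Unlike earlier perturbation bounds, (3) contains no sum over layers. In what follows, $c_0=3200$.

**Theorem 3.3 (GCN Generalization Bound).** *Let $l\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w$ and all $\kappa\ge1$,*
$$L_{\mathcal D,0}(f_w)\le\hat L_\kappa(f_w)+\sqrt{\frac{53h\sum_{i=1}^l\Lambda_l(W_i,c_0\kappa)+\log(2/\delta)}m}.$$

### 3.2 PAC-Bayes Bounds of MPGNNs

A signal passes through $W_1$ and $W_o$ once each, but through $W_2$ up to $l-2$ times. Only $W_2$ therefore needs a large value of $t$.

**Lemma 3.4 (MPGNN Perturbation Bound).** *Let $W_1',W_o'$ be $(\epsilon,1)$-perturbations of $W_1,W_o$, and let $W_2'$ be an $(\epsilon,l)$-perturbation of $W_2$. Then (3) holds for every $z$.*

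**Theorem 3.5 (MPGNN Generalization Bound).** *Let $l\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w$ and all $\kappa\ge1$,*
$$L_{\mathcal D,0}(f_w)\le\hat L_\kappa(f_w)+\sqrt{\frac{53h\big[\Lambda_1(W_1,c_0\kappa)+\Lambda_l(W_2,c_0\kappa)+\Lambda_1(W_o,c_0\kappa)\big]+\nu(w)+\log\frac2\delta}m},$$
*where $\nu(w)=2\sum_{W\in\{W_1,W_2,W_o\}}\log(1+|\log_2\|W\||)$. In particular, if $r$ is the largest of the three stable ranks, then*
$$L_{\mathcal D,0}(f_w)\le\hat L_\kappa(f_w)+\mathcal O\left(\sqrt{\frac{h^2\log(1+\kappa^2r/h)+hr\log l+\nu(w)+\log\frac2\delta}m}\right).\tag{4}$$
*If the three spectral norms are fixed in advance, $\nu(w)$ may be omitted.*

The doubly logarithmic term $\nu(w)$ is the only cost of non-homogeneity. The case $d\mathcal C=1$ needs no separate treatment.

### 3.3 Comparison with Other Bounds

| Bound | Graph statistic | Explicit depth and width factor |
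|---|---|---|
| Garg et al. (2020) | maximum degree | $h\sqrt{l\log(hd)}$ |
| Liao et al. (2021) | maximum degree | $l\sqrt{h\log(lh)}$ |
| Ju et al. (2023), smooth activations | spectral norm of $A$ | $l\sqrt h$ |
| Sun & Lin (2024) | spectral norm of $A$ | $l\sqrt{h\log(lh)}$ |
| Theorem 3.5 | average walk counts | at most $\sqrt{h\log l}$ |

*Table 1: Bounds on the generalization gap of MPGNNs, with norm and margin factors omitted. Ju et al. and Sun & Lin also allow unshared weights.*

#### 3.3.1 Comparison with Existing GNN Bounds

**Depth.** Let $\kappa_d$ be the ratio $\Omega_w/\gamma$ with each $\mathbf 1^\top A^k\bar x/n$ replaced by its upper bound $Bd^k$, and suppose $\kappa_d\ge1$. The complexity term in Theorem 3.4 of Liao et al. is at least $l^2h\log(lh)\,r\kappa_d^2$ (Appendix A.4). By (1) and (2), ours is $\mathcal O(hr(\kappa^2+\log l))$ with $\kappa\le\kappa_d$. Apart from $\nu(w)$, we thus always save a factor of order at least $l^2$ in sample size. For GCNs, $\|\tilde L\|\le1$ gives $\Omega_w\le B\prod_i\|W_i\|$. The saving is then of order at least $l^2d^{l-1}$ over Liao et al. and $l^2$ over Sun & Lin.

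**Graph statistics.** We have $\omega_k\le\|A\|^k\le(d-1)^k$. The first inequality can be very loose. For a $d$-clique together with $n-d$ isolated nodes, it loses a factor $n/d$ for every $k\ge1$. In addition, only the training graphs enter our bounds.

**Weights.** Our complexity term is at most of order $h\log(\kappa l)$ times the sum of the ranks. It thus recovers the logarithmic norm dependence of parameter-counting bounds (Long & Sedghi, 2020; Karczewski et al., 2024), and is smaller when the singular values decay. Ledent et al. (2025) give a related interpolation for feedforward networks using Schatten norms.

**Sensitivity-based bounds.** For entrywise activations, Yi (2026) and Liang et al. (2026) state bounds with $K$ in place of $h$. Their derivations replace the change in output by its first-order Taylor term, whereas ours makes no approximation. As stated, their bounds keep the factor $l$ and the linear dependence on the norm product. They are smaller than ours for wide, shallow networks and larger when $l$ or $\kappa$ is large. Yi's graph statistic $|\tilde L^{l-1}\mathbf 1|/\sqrt n$ is at least ours, by Cauchy–Schwarz. For the general nonlinearities considered here, Theorem 4.1 shows that $h$ cannot be replaced by $K$.

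#### 3.3.2 Connections with Existing Bounds of MLPs

On single-node graphs, Theorem 3.3 improves the sample size of Neyshabur et al. (2018) by a factor of order at least $l^2$. For feedforward networks with entrywise activations and stable ranks $r_i$, Shamir (2026) proves a width-free sample bound of order $\kappa^4\sum_ir_ir_{i+1}$, up to logarithms. That bound is incomparable with Theorem 3.3, and it is linear in the depth. Proposition 4.4 shows that, even with shared weights and ReLU, no bound polynomial in $r$ and $\kappa$ can be both width-free and logarithmic in depth.

## 4 Lower Bounds

In this section there are two labels $\pm1$. We take $C_\phi=C_\rho=C_g=\|W_1\|=\|W_o\|=1$ and $\|W_2\|=\mathcal C$. A family of networks *$\kappa$-shatters* $M$ inputs if, for each labeling of them, some member has $\mu_w>\Omega_w/\kappa$ on all $M$. In our constructions $\Omega_w$ is constant, so this is ordinary shattering with margin $\gamma=\Omega_w/\kappa$.

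The nonlinearities are fixed before the labels are chosen. In the next two theorems we obtain them by Lipschitz extension, a device used for shallow networks by Daniely & Granot (2022) and Magen & Shamir (2023).

**Theorem 4.1 (Walk Counts and Singular Values).** *Let $l\ge3$, $\kappa\ge2$ and $p=\lceil64\log(h^2\log_2\kappa)\rceil$, with $2p+2\le h$. Let $1=s_1=\dots=s_{2p+2}\ge\dots\ge s_h\ge0$. There are 1-Lipschitz $\phi,\rho,g$ such that the following holds on every graph whose average degree satisfies $\mathcal C\omega_1\ge1$. The MPGNNs in which $W_2$ has singular values $\mathcal Cs_j$, $W_1$ has rank $p$ and $W_o$ has rank one $\kappa$-shatter at least*
$$\frac h{24}\sum_j\log_+\frac{\kappa s_j}{12600}\ \ge\ \frac h{24}\Lambda_1\Big(W_2,\frac\kappa{12600}\Big)$$
*inputs on that graph.*

When $\kappa^2\ge l$, the complexity term of Theorem 3.5 on this family is $\mathcal O(h\Lambda_1(W_2,2c_0\kappa))$ (Appendix A.4). The bounds then match for each such graph and spectrum, up to constant factors in front and in $\kappa$.

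**Theorem 4.2 (Depth).** *Let $p=\lceil64\log(h^2\log_2l)\rceil$, let $r$ be an integer with $2p+2\le r\le h$, and let $l\ge10^6r$. On any $d_0$-regular graph with $\mathcal Cd_0\ge40l$, there are 1-Lipschitz $\phi,\rho,g$ for which the MPGNNs with all ranks at most $r$ 25-shatter at least $\frac1{128}hr\log(l/r)$ inputs.*

For a fixed graph, let $\mathrm{Gap}_m$ be the supremum of $\mathbb E_S\sup_w[L_{\mathcal D,0}(f_w)-\hat L_\kappa(f_w)]$ over 1-Lipschitz nonlinearities and distributions of features and labels. Here $w$ ranges over weights with the spectral norms above and stable ranks at most $r$.

**Corollary 4.3 (Exact Order of the Gap).** *There is an absolute constant $C$ with the following property. Let $l\ge3$ and $\kappa\ge C$, and let $r$ be an integer with $C\log(h\log(\kappa l))\le r\le h$. Suppose that either*

*(a) $\mathcal C\omega_1\ge1$ and $r\log l\le h\log(1+\kappa^2r/h)$, the latter being true whenever $\kappa^2\ge l$; or*

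*(b) the graph is $d_0$-regular, $\mathcal Cd_0\ge40l$ and $l\ge r^2$.*

*Then, with absolute implied constants,*
$$\mathrm{Gap}_m=\Theta\left(\min\left\{1,\sqrt{\frac{h^2\log(1+\kappa^2r/h)+hr\log l}m}\right\}\right).$$

The width factor is also needed for the most common activation.

**Proposition 4.4 (ReLU).** *There is an absolute constant $C$ with the following property. Let $\phi=\rho=g=\mathrm{ReLU}$, $h\ge C$ and $l\ge Ch\sqrt{\log h}$. On any $d_0$-regular graph with $\mathcal Cd_0\ge C$, the MPGNNs with all ranks at most $C\log h$ $C$-shatter $\lfloor h/2\rfloor$ inputs.*

For $l$ polynomial in $h$, our upper bound on the complexity of this class is $\mathcal O(h\log^2h)$.

## 5 Discussion

We have shown that the generalization gap of MPGNNs is controlled by walk counts and by logarithms of singular values. Once the margin is normalized, depth has only a logarithmic effect. Liao et al. asked whether graph statistics other than the maximum degree matter. For norm-based margin bounds in the regime of Theorem 4.1, the deciding statistic is $\sum_k\mathcal C^k\omega_k$.

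There are limitations. Our constants are large, and we do not claim that the bounds are non-vacuous for trained networks. Optimality up to constants is proved only in the stated regimes, and for the worst case over Lipschitz nonlinearities. We do not claim that the GCN bound is optimal.

Several questions remain. (1) Is the whole term $hr\log l$ necessary when $\mathcal Cd$ is bounded and $\kappa$ is constant? (2) What is the exact order when $\mathcal C\omega_1<1$? (3) Does the argument extend to attention, where the aggregation depends on the weights?

## A Appendix

We use three standard facts. In the first two, $Y$ is an $a\times b$ matrix of independent standard Gaussians with $a\ge b$.

- **F1** (Davidson & Szarek, 2001, Theorem II.13). $\mathbb E\|Y\|\le\sqrt a+\sqrt b$. Each of the events $\|Y\|>\sqrt a+\sqrt b+u$ and $\sigma_{\min}(Y)<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.
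- **F2** (Ledoux & Talagrand, 1991, §4.2). If the entries of a fixed $a\times b$ matrix lie in $[-1,1]$ and are given independent uniform signs, the expected spectral norm is at most $\sqrt{\pi/2}\,\mathbb E\|Y\|$.
- **F3** (Kirszbraun's theorem). A 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space.

### A.1 PAC-Bayes Results

**Proof of Theorem 2.1.** Let $V(\vartheta)$ be the positive part of the bracket in the theorem. Hoeffding's inequality gives $\mathbb P_S(e^{mV^2}>u)\le u^{-2}$ for $u\ge1$, so $\mathbb E_Se^{mV^2}\le2$. By Markov's inequality, $\mathbb E_Pe^{mV^2}\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the Donsker–Varadhan inequality give, for every $Q$,
$$m(\mathbb E_QV)^2\le\mathbb E_Q[mV^2]\le D_{\rm KL}(Q\|P)+\log(2/\delta).\qquad\square$$

**Proof of Lemma 3.1.**

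*The prior.* Let $Y\in\mathbb R^{49h\times h}$ and $Z\in\mathbb R^{h\times h}$ be independent standard Gaussian matrices. Put $\Sigma=Y^\top Y$ and $G=\Sigma^{-1/2}Z$. The joint density of $(\Sigma,G)$ is proportional to
$$(\det\Sigma)^{(50h-h-1)/2}\exp\big(-\tfrac12\operatorname{tr}[\Sigma(I+GG^\top)]\big).$$
As a function of $\Sigma$, this is an unnormalized Wishart density with $50h$ degrees of freedom. Integrating it shows that $G$ has density
$$p(G)\propto\det(I+GG^\top)^{-25h}.$$
By F1 with $u=2\sqrt h$, we have $\|Z\|\le4\sqrt h\le\sigma_{\min}(Y)$ with probability at least $1-2e^{-2h}$. Hence $\mathbb P(\|G\|\le1)\ge1/2$.

Let $P_h$ be the law of $2^aG$, where $a\in\mathbb Z$ is independent of $G$ and has probability $\pi(a)\propto(1+|a|)^{-2}$. Note that $\pi(a)\ge\frac13(1+|a|)^{-2}$.

*The posterior.* Put $R=\sqrt{1+1/t}\,\|W\|$, and choose $\tau=2^a$ in $(\epsilon\|W\|/12,\ \epsilon\|W\|/6]$. Split the singular value decomposition as $W=W^\circ+N$, where $W^\circ$ keeps the $k\ge1$ singular values larger than $\tau$. Then $\|N\|\le\tau$. Define
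$$D_L=(I-W^\circ W^{\circ\top}/R^2)^{1/2},\qquad D_R=(I-W^{\circ\top}W^\circ/R^2)^{1/2}.$$
These matrices are invertible, have norm at most $1$, and satisfy $D_LND_R=N$. Let $Q$ be the law of
$$W'=W^\circ+\tau D_LGD_R,$$
where $G\sim p$ is conditioned on $\|G\|\le1$.

*Support.* Write $\oplus$ for a block diagonal sum. Put $V=(W^\circ\oplus W^\circ)/R$, $\hat D_L=D_L\oplus D_L$ and $\hat D_R=D_R\oplus D_R$. Then
$$T_\epsilon(W,W')=RV+\hat D_L\Gamma\hat D_R,\qquad\Gamma=\begin{pmatrix}N&(\tau G-N)/\epsilon\\0&\tau G\end{pmatrix},\qquad\|\Gamma\|\le\tau+\frac{2\tau}\epsilon\le\frac R2 .$$
For unit rows $x,x'$, set $\alpha=|x\hat D_L|$ and $\alpha'=|x'\hat D_R|$. We have $xVx'^\top\le|xV|=\sqrt{1-\alpha^2}\le1-\alpha^2/2$. Symmetrically, $xVx'^\top\le1-\alpha'^2/2$. Averaging these two bounds gives
$$\frac{xT_\epsilon(W,W')x'^\top}R\le1-\frac{\alpha^2+\alpha'^2}4+\frac{\alpha\alpha'}2\le1 .$$
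Thus $\|T_\epsilon(W,W')\|\le R$. The top left and right singular vectors of $W$ are eigenvectors of $D_L$ and $D_R$, with eigenvalue $(t+1)^{-1/2}$. Testing $W'$ on them gives $\|W'\|\ge\|W\|-\tau/(t+1)$. So $W'$ is an $(\epsilon,t)$-perturbation of $W$.

*Divergence.* The map $G\mapsto W'$ has Jacobian $\tau^{h^2}(\det D_L\det D_R)^h$. The density of $P_h$ at $W'$ is at least $\pi(a)\tau^{-h^2}p(W'/\tau)$. Therefore, on the support of $Q$,
$$\log\frac{dQ}{dP_h}(W')\le\log\frac2{\pi(a)}+h\sum_{j\le k}\log\frac{1+1/t}{1-s_j^2+1/t}+\log\frac{p(G)}{p(W'/\tau)}.\tag{5}$$
The matrix $W^\circ$ has rank $k$, and $\sigma_j(D_LGD_R)\le\sigma_j(G)\le1$. Weyl's inequalities therefore give
$$\sigma_{k+j}(W'/\tau)\le\sigma_j(G)\quad(j\ge1),\qquad\sigma_j(W'/\tau)\le1+\sigma_j(W)/\tau\quad(j\le k).$$
For $j\le k$ we have $1<\sigma_j(W)/\tau\le12s_j/\epsilon$. Since $1+(1+u)^2\le5u^2$ for $u\ge1$, it follows that
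$$\log\frac{p(G)}{p(W'/\tau)}\le25h\sum_{j\le k}\log\frac{720s_j^2}{\epsilon^2}.$$
The summands in the middle term of (5) are nonnegative. So the last two terms of (5) total at most
$$25h\sum_{j\le k}\log\frac{1440s_j^2}{\epsilon^2(1-s_j^2+1/t)}\le50h\,\Lambda_t(W,40/\epsilon).$$
Finally, $1+|a|\le(5+\log_2(1/\epsilon))(1+|\log_2\|W\||)$, so
$$\log(2/\pi(a))\le2\log(40/\epsilon)+2\log(1+|\log_2\|W\||).$$
The term $j=1$ shows that $\log(40/\epsilon)\le\Lambda_t(W,40/\epsilon)$. Taking the expectation of (5) under $Q$ proves the lemma. $\square$

### A.2 Graph Results

The following lemma is used for Theorem 4.1. It says that long walks carry a fixed share of the output scale.

**Lemma A.1.** *If $l\ge3$ and $\mathcal C\omega_1\ge1$, then $\sum_{t=0}^{l-2}t\,\mathcal C^t\omega_t\ge\frac l{54}\sum_{t=0}^{l-2}\mathcal C^t\omega_t$.*

**Proof.** Put $c_t=\mathcal C^t\omega_t\ge0$ and $l'=l-2\ge l/3$. If $l'=1$, the claim follows from $c_1\ge c_0=1$. Assume $l'\ge2$.

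By the spectral theorem, $c_t=\mathbb EZ^t$ for a real random variable $Z$ with $\mathbb EZ\ge1$. For even $t'\ge2$ and $t\le t'$, Jensen's inequality gives $c_{t'}\ge1$ and $c_t\le c_{t'}^{t/t'}\le c_{t'}$.

The interval $[l'/2,l']$ contains at least $l'/8$ even integers, and at most $l'$ indices lie below it. It therefore carries at least $1/9$ of $\sum_tc_t$. Each of its indices is at least $l/6$. $\square$

### A.3 GCN and MPGNN Results

We pad the features and weights with zeros so that every weight matrix is $h\times h$, and read the class scores from the first $K$ output coordinates. This changes none of the quantities in the theorems.

**Proof of Lemmas 3.2 and 3.4.** On pairs of rows, define the norm
$$|(x,x')|_\epsilon=\big(|x|^2+|x'-x|^2/\epsilon^2\big)^{1/2}.$$
If $\psi$ is $C$-Lipschitz and $\psi(0)=0$, then $|(\psi(x),\psi(x'))|_\epsilon\le C|(x,x')|_\epsilon$. Moreover,
$$\Big(x,\frac{x'-x}\epsilon\Big)T_\epsilon(W,W')=\Big(xW,\frac{x'W'-xW}\epsilon\Big),$$
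so $|(xW,x'W')|_\epsilon\le\|T_\epsilon(W,W')\|\,|(x,x')|_\epsilon$.

Put $R_i=\|T_\epsilon(W_i,W_i')\|$ and $E_k[v]=|(H_k[v,:],H_k'[v,:])|_\epsilon$, where primes refer to the perturbed network. The matrices $\tilde L$ and $A$ have nonnegative entries. The triangle inequality therefore gives the following entrywise bounds:
$$\begin{aligned}\text{GCN:}&\quad E_0=\bar x,&&E_k\le R_k\tilde LE_{k-1};\\ \text{MPGNN:}&\quad E_0=0,&&E_k\le C_\phi R_1\bar x+C_\phi C_\rho C_gR_2\,AE_{k-1}.\end{aligned}$$
In both models, $|f_{w'}-f_w|/\epsilon$ is at most $\frac1n\mathbf 1^\top E_{l-1}$ times the $R_i$ of the readout. Unrolling the recursion bounds this by the formula for $\Omega_w$, with each $\|W_i\|$ replaced by $R_i$.

This replacement multiplies $\Omega_w$ by at most $(1+1/l)^{l/2}\le\sqrt e$ for GCNs, and by at most $2(1+1/l)^{(l-2)/2}\le2\sqrt e$ for MPGNNs. Since $\|W_i'\|\le R_i$, the upper bound on $\Omega_{w'}$ follows as well.

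For the lower bound, Bernoulli's inequality gives $(1-\frac1{6(l+1)})^l\ge\frac56$. Hence $\Omega_{w'}\ge(\frac{11}{12})^2\cdot\frac56\,\Omega_w\ge\frac12\Omega_w$ in both models. $\square$

**Proof of Theorems 3.3 and 3.5.** We apply Theorem 2.1 to hypotheses $(w',\epsilon)$ with $\epsilon\in\{2^{-1},2^{-2},\dots\}$, and to the loss
$$\ell((w',\epsilon),z)=\mathbb 1\{\mu_{w'}(z)\le10\epsilon\,\Omega_{w'}(z)\}.$$
The prior gives the value $\epsilon$ probability $\epsilon$, and independently draws each weight matrix from $P_h$. An MPGNN has three such matrices, whatever its depth.

Given $w$ and $\kappa$, the posterior fixes the dyadic $\epsilon\in(\frac1{80\kappa},\frac1{40\kappa}]$. It draws the matrices independently from Lemma 3.1, with the values of $t$ in Lemma 3.2 or Lemma 3.4. The margin is $\sqrt2$-Lipschitz in the output, so (3) gives $|\mu_{w'}-\mu_w|\le5\epsilon\Omega_w$ for every $z$. This has two consequences.

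- If $\mu_w\le0$, then $\mu_{w'}\le5\epsilon\Omega_w\le10\epsilon\Omega_{w'}$, so $\ell=1$.
- If $\ell=1$, then $\mu_w\le(20\sqrt e+5)\epsilon\Omega_w\le\Omega_w/\kappa$.

Thus $L_{\mathcal D,0}(f_w)-\hat L_\kappa(f_w)$ is at most the left side of Theorem 2.1.

The total divergence is $\log(1/\epsilon)$ plus the sum of the divergences in Lemma 3.1. We have $40/\epsilon\le c_0\kappa$, and $\log(1/\epsilon)$ is at most any one of the $\Lambda$ terms. This proves the first display of Theorem 3.5. Bound (4) follows from (2) and the inequality $\log(1+cu)\le c\log(1+u)$ for $c\ge1$.

If $\|W\|$ is fixed in advance, we scale the prior for that matrix by $\|W\|$ and apply Lemma 3.1 to $W/\|W\|$. This removes $\nu(w)$.

For GCNs, rescaling a weight matrix by a positive number multiplies $\mu_w$ and $\Omega_w$ by that number. We may therefore assume that all $\|W_i\|=1$, which gives Theorem 3.3. $\square$

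### A.4 Bound Comparison

**Proof of (2).** If $s_j^2\le1/2$, the $j$-th term of $\Lambda_t$ is at most $\frac12\log(1+2\kappa^2s_j^2)$. Otherwise it is at most that quantity plus $\frac12\log t$, and fewer than $2r$ indices are of this kind. Summing over $j$ and using concavity of the logarithm gives (2). $\square$

**The bound of Liao et al.** Let $\zeta$ be the smallest of the three spectral norms, and put $\beta=\max(\zeta^{-1},(\gamma\kappa_d/B)^{1/l})$. For $d\mathcal C\ne1$, their complexity term is
$$(B/\gamma)^2\beta^{2l+2}\,l^2h\log(lh)\sum_W\|W\|_F^2.$$
We have $(B/\gamma)\beta^{l+1}\ge\kappa_d/\zeta$ and $\sum_W\|W\|_F^2/\zeta^2\ge r$, where $r$ is the largest stable rank. So this term is at least $l^2h\log(lh)\,r\kappa_d^2$.

**The family in Theorem 4.1.** If $\kappa^2\ge l$, then $\Lambda_l(W,\kappa)\le2\Lambda_1(W,2\kappa)$. Indeed, a term with $s_j^2\le1/2$ is at most $\log_+(\sqrt2\kappa s_j)$, and any other term is at most $2\log\kappa\le2\log(\sqrt2\kappa s_j)$. The $j$-th term of $\Lambda_1(W,2\kappa)$ is at least $\log_+(\sqrt2\kappa s_j)$. The contributions of $W_1$ and $W_o$ are each at most that of $W_2$, because their ranks are at most $p$ and $s_p=1$.

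### A.5 Lower Bound Results

We need two codes. The first identifies the inputs. If $p\ge64\log M$, there are $\iota_1,\dots,\iota_M\in\{\pm p^{-1/2}\}^p$ with $|\langle\iota_i,\iota_{i'}\rangle|\le1/4$ for $i\ne i'$. This follows from a union bound, since a random pair fails with probability at most $2e^{-p/32}$. For such vectors,
$$|\alpha\iota_i-\alpha'\iota_{i'}|\ge(\alpha+\alpha')/2\qquad(i\ne i',\ \alpha,\alpha'\ge0).\tag{6}$$
The second code stores labels in the rows of an orthogonal matrix.

**Lemma A.2.** *Let $1\le k\le q/2$. Assign each $i\in\{1,\dots,M\}$ to a row $j(i)\le k$, and let $b_j$ be the number of indices assigned to row $j$. There are orthogonal $q\times q$ matrices $O_y$, $y\in\{\pm1\}^M$, such that*
$$y_i\ne y_i'\quad\Longrightarrow\quad\big|O_y[j(i),:]-O_{y'}[j(i),:]\big|\ge\eta_{j(i)},\qquad\text{where }\eta_j=\tfrac1{15}2^{-2b_j/q}.$$

**Proof.** Put $q'=q-k\ge q/2$. A ball of radius $\eta$ in $\mathbb R^{q'}$ has volume at most $(5\eta/\sqrt{q'})^{q'}$. So a maximal $\eta_j$-separated subset of the cube $[0,1/(3\sqrt{q'})]^{q'}$ has at least $(15\eta_j)^{-q'}\ge2^{b_j}$ points. Encode the labels assigned to row $j$ injectively by these points. This gives a nonnegative $k\times q'$ matrix for each $y$.

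By F1 and F2, random signs on its entries give expected norm at most $\frac23\sqrt{\pi/2}<1$. Fix a signing $Y_y$ with $\|Y_y\|\le1$. The rows of $[\,Y_y,\ (I-Y_yY_y^\top)^{1/2}]$ are orthonormal, and we complete them to $O_y$. The separation is preserved, because taking entrywise absolute values does not increase distances. $\square$

In the next two proofs we write states as $(a,u,v)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, where $q=h-p-1\ge h/2$. For a diagonal matrix $\Sigma$ to be specified, we take
$$W_2=\mathcal C\,(1\oplus I_p\oplus\Sigma O_y),\qquad(a,u,v)W_o=(a,-a)/\sqrt2 .$$
In input $i$, every node has the same feature $x_i$. We write $e_j$ for the standard basis of $\mathbb R^q$.

**Proof of Theorem 4.1.** At each step, the network diverts a small part of its state to read one row of $O_y$, and accumulates the decoded label in the coordinate $a$.

*Parameters.* We may assume $\kappa\ge12600$. Put $\epsilon=210/\kappa$, $k=\lfloor q/2\rfloor$, $\tilde s_j=s_{p+1+j}$ and $\Sigma=\operatorname{diag}(\tilde s_j)$. For $j\le k$, let
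$$b_j=\Big\lfloor\frac q2\log_2\frac{\kappa\tilde s_j}{6300}\Big\rfloor\quad\text{if }\kappa\tilde s_j\ge12600,\qquad b_j=0\quad\text{otherwise}.$$
Whenever $b_j>0$, we have $\tilde s_j\eta_j\ge2\epsilon$, and in particular $\tilde s_j\ge\epsilon$. Also $b_j\ge\frac q2\lambda_{p+1+j}$, where $\lambda_j=\log_+(\kappa s_j/12600)$.

The sequence $\lambda_j$ is nonincreasing, and its first $2p+2$ terms are equal. So its last $q$ terms carry at least half of its sum, and the first $k$ of these carry at least a third of that. Hence $M=\sum_jb_j$ satisfies
$$\frac h{24}\sum_j\lambda_j\le M\le h^2\log_2\kappa .$$
In particular, the vectors $\iota_i$ exist. Take $x_i=(0,\iota_i,0)$, and let $W_1$ be the projection onto the middle block.

*Nonlinearities.* By (6) and F3, there is a 1-Lipschitz $F:\mathbb R^p\to\mathbb R^q$ with $F(\alpha\iota_i)=\frac\alpha2e_{j(i)}$ for all $\alpha\ge0$. Next define, for all $i$ and $y$,
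$$\psi\big(\alpha\iota_i,\ t\,\tilde s_{j(i)}O_y[j(i),:]\big)=\epsilon ty_i\qquad(0\le t\le\alpha).$$
We check that $\psi$ is well defined and 1-Lipschitz by comparing two such points.

- If $i\ne i'$, the values differ by at most $\epsilon(\alpha+\alpha')$, and (6) applies.
- If $i=i'$ and $y_i=y_i'$, the values differ by $\epsilon|t-t'|$. The points are at distance at least $\tilde s_{j(i)}|t-t'|$.
- If $i=i'$ and $y_i\ne y_i'$, the values differ by $\epsilon(t+t')$. Unit vectors $o,o'$ satisfy $|to-t'o'|\ge\frac{t+t'}2|o-o'|$. So the distance is at least $\tilde s_{j(i)}\eta_{j(i)}(t+t')/2\ge\epsilon(t+t')$.

Extend $\psi$ by F3. With $\beta=l^{-1/2}$ and $\theta=\sqrt{1-1/l}$, let $g$ be the identity and
$$\rho(a,u,v)=(a,\ \theta u,\ \beta F(u)),\qquad\phi(a,u,v)=(\theta a+\beta\psi(\beta u,v),\ \theta u,\ 0).$$
Both maps vanish at $0$. They are 1-Lipschitz because $\theta^2+\beta^2=1$, using Cauchy–Schwarz in the first coordinate of $\phi$.

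*Dynamics.* We claim that on input $i$, the state of node $v$ after step $t$ is $(y_ia_t[v],\ u_t[v]\iota_i,\ 0)$, where $a_0=u_0=0\in\mathbb R^n$ and
$$u_t=\theta\mathbf 1+\theta^2\mathcal CAu_{t-1},\qquad a_t=\theta\mathcal CAa_{t-1}+\frac\epsilon{2l}\mathcal CAu_{t-1}.$$
Indeed, put $c=(\mathcal CAu_{t-1})[v]\ge0$. At step $t$, the map $\psi$ is evaluated at a point of its original domain, with amplitudes $\beta(1+\theta c)\ge\beta c/2$. It returns $\epsilon\beta cy_i/2$, which proves the claim by induction.

A second induction gives, entrywise,
$$u_t=\sum_{j<t}\theta^{2j+1}(\mathcal CA)^j\mathbf 1,\qquad a_t\ge\frac\epsilon{2l}\sum_{j<t}j\,\theta^{2j}(\mathcal CA)^j\mathbf 1 .$$
We have $\theta^{2j}\ge1/e$ for $j<l$. By Lemma A.1, the margin for the label $y_i$ is
$$\frac{\sqrt2}n\mathbf 1^\top a_{l-1}\ge\frac{\sqrt2\,\epsilon}{108e}\Omega_w>\frac{\Omega_w}\kappa.\qquad\square$$

For the next two constructions, the graph is $d_0$-regular and $\Delta=\mathcal Cd_0\ge2$. If all nodes have the feature $x$, they share one state, which we denote by $H_t$. Define a sequence without the later feature injections by $\bar H_1=H_1$ and $\bar H_{t+1}=\phi(\rho(d_0g(\bar H_t))W_2)$. Then $|H_{t+1}-\bar H_{t+1}|\le|x|+\Delta|H_t-\bar H_t|$. Summing geometric series gives
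$$|H_{l-1}-\bar H_{l-1}|\le2|x|\Delta^{l-3},\qquad\Omega_w\le2|x|\Delta^{l-2}.\tag{7}$$

**Proof of Theorem 4.2.** The network cycles through $k$ rows of $O_y$ and reads each of them $N$ times. This lets it resolve differences of order $N^{-1/2}$. The size of the state tells $\rho$ which step it is on.

*Parameters.* Put $k=\lfloor r/4\rfloor$ and $N=\lfloor(l-3)/k\rfloor\ge l/r\ge10^6$. For every $j\le k$, let $b_j=\lfloor\frac q2\log_2(\sqrt{2N}/15)\rfloor$. Then $\eta_j^2\ge1/(2N)$ and $b_j\ge\frac q8\log N$, so
$$\tfrac1{128}hr\log(l/r)\le M\le h^2\log_2l.$$
Let $\Sigma$ have $k$ ones followed by zeros. Take $x_i=(0,\iota_i,e_1)$, and let $W_1$ project onto the span of the middle block and $(0,0,e_1)$. All ranks are at most $r$. Let $\phi$ and $g$ be the identity, and put $\theta=1-1/l$.

*Trajectories.* Let $j_t\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. For each $i$, $y$ and $0\le t\le l-2$, define
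$$\alpha_t=1-\frac{\#\{t':1\le t'<t,\ t'\le kN,\ j_{t'}=j(i)\}}{2N},\qquad\chi_t=\Big(\frac{1-\alpha_t}2y_i,\ \alpha_t\iota_i\Big),\qquad z_t=(\chi_t,o_t),$$
where $o_0=e_1$ and $o_t=O_y[j_t,:]$ for $t\ge1$. The sequence $\alpha_t$ decreases from $1$ to $\alpha_{l-2}=1/2$. Also $z_0=x_i$, the norm $|\chi_t|$ is nonincreasing, and $1\le|z_t|\le\sqrt2$.

For $0\le t\le l-3$, put $P_t=d_0(\theta\Delta)^tz_t$ and prescribe
$$\rho(P_t)=\theta d_0(\theta\Delta)^t\,(\chi_{t+1},e_{j_{t+1}}),\qquad\rho(0)=0.$$

*This prescription is 1-Lipschitz.* We have $|\rho(P_t)|\le\theta|P_t|$, which handles comparison with $0$. Let primes refer to a second pair $(i',y')$. If $t'<t$, then $|P'_{t'}|\le\sqrt2|P_t|/(\theta\Delta)\le|P_t|/(2l)$. Therefore
$$|\rho(P_t)-\rho(P'_{t'})|\le\theta|P_t|+|P'_{t'}|\le|P_t|-|P'_{t'}|\le|P_t-P'_{t'}|.$$
For equal times, it suffices to show that
$$|\chi_{t+1}-\chi'_{t+1}|^2\le|\chi_t-\chi_t'|^2+|o_t-o_t'|^2.\tag{8}$$
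Suppose $i\ne i'$, and put $c=\langle\iota_i,\iota_{i'}\rangle$. Then
$$|\chi-\chi'|^2=\alpha^2+\alpha'^2-2c\alpha\alpha'+\tfrac14\big((1-\alpha)y_i-(1-\alpha')y'_{i'}\big)^2 .$$
On $[1/2,1]^2$, both partial derivatives are at least $1-\frac12-\frac12=0$. So this distance does not increase with $t$, and (8) holds.

Suppose $i=i'$. Then $|\chi_t-\chi'_t|^2=(1-\alpha_t)^2\,\mathbb 1\{y_i\ne y_i'\}$. This grows by at most $1/(2N)$ in one step, and only when $t\ge1$, $j_t=j(i)$ and $y_i\ne y_i'$. In that case $|o_t-o_t'|^2\ge1/(2N)$ by Lemma A.2. This proves (8), and we extend $\rho$ by F3.

*Margin.* By construction, $\bar H_{t+1}=(\theta\Delta)^tz_t$. The first coordinate of $z_{l-2}$ is $y_i/4$, and $\theta^{l-2}\ge1/e$. By (7),
$$\frac{\mu_w}{\Omega_w}\ge\frac1{8e}-\frac{\sqrt2}\Delta>\frac1{25}.\qquad\square$$

**Proof of Corollary 4.3.** The upper bound follows by integrating (4) over $\delta$. The spectral norms are fixed, so $\nu(w)$ is absent.

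*From shattering to the gap.* Suppose $M$ inputs are $\kappa$-shattered. Let $\mathcal D$ choose one of them uniformly and attach an independent uniform label. Every network has $L_{\mathcal D,0}\ge1/2$. Let $Z_i$ be the sum of the training labels at input $i$. The network that realizes the majority labels has $\hat L_\kappa\le\frac12-\frac1{2m}\sum_i|Z_i|$.

With $u=m/M$, we have $\mathbb EZ_i^2=u$ and $\mathbb EZ_i^4\le u+3u^2$. Hölder's inequality gives $\mathbb E|Z_i|\ge u/\sqrt{1+3u}$. Hence
$$\mathrm{Gap}_m\ge\tfrac14\min(1,\sqrt{M/m}).$$

*The first term.* Theorem 4.1 applies in both cases. Put $x=\kappa^2r/(2\cdot12600^2)$ and $k=\min(h,\lfloor x/3\rfloor)$. For $C$ large, $k\ge r\ge4p+4$. Take $s_j=1$ for $j\le r/2$, $s_j=\sqrt{r/(2k)}$ for $r/2<j\le k$, and $s_j=0$ afterwards. The stable rank is at most $r$, and
$$\sum_j\log_+\frac{\kappa s_j}{12600}\ge\frac k2\log\frac xk\ge\frac h{12}\log\Big(1+\frac xh\Big).$$
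The last step uses $x/h\ge3$ if $k=h$, and $x/6\le k\le x/3$ otherwise. So $M$ is at least a constant times $h^2\log(1+\kappa^2r/h)$.

In case (a), this term dominates $hr\log l$. The condition $\kappa^2\ge l$ is sufficient there because concavity gives $h\log(1+\kappa^2r/h)\ge r\log(1+\kappa^2)$.

*The second term.* In case (b), taking $C$ large ensures $r\ge10^6$. Theorem 4.2 then gives a second construction with $M\ge hr\log(l)/256$. We use the larger of the two. $\square$

**Proof of Proposition 4.4.** Put $M=\lfloor h/2\rfloor$ and $p=2\lceil64\log h\rceil$. Choose the $\iota_i$ in the form $(\iota,-\iota)/\sqrt2$, so that their coordinates sum to zero. In $\mathbb R^{p+2}$, define
$$x_i=(\iota_i+2p^{-1/2}\mathbf 1^\top,\ 1,\ 1),\qquad n_i=(-\iota_i,\ \tfrac12,\ 0),\qquad c=(0,\ 1,\ -1.1).$$
Given $y$, let the $i$-th column of $N$ be $n_i^\top$ if $y_i=1$, and $0$ otherwise. Then $\|N\|^2\le\frac54M\le h$. With $\eta=1/(3h\sqrt p)$, put
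$$U=\big[(I-\eta NN^\top)^{1/2},\ \sqrt\eta\,N\big],$$
padded with zeros to $h$ columns. Then $UU^\top=I$. Take
$$W_1=U,\qquad W_2=\mathcal CU^\top U,\qquad W_o=U^\top c^\top(1,-1)/(\sqrt2|c|).$$
By homogeneity, $\bar H_tU^\top=\Delta^{t-1}z_t$, where $z_0=x_i$ and
$$z_{t+1}=\mathrm{ReLU}(z_tU)U^\top=z_t+\mathrm{ReLU}(-z_tU)U^\top .$$

Consider $z=x_i+\alpha n_i$ with $0\le\alpha\le2/5$. Its coordinates are at least $p^{-1/2}$, and $|z|\le\sqrt7$. The first block of $zU$ is within $\eta h\sqrt7\le p^{-1/2}$ of $z$, so it is nonnegative. Moreover, $\langle z,n_{i'}\rangle\ge0$ for $i'\ne i$, while $\langle z,n_i\rangle=\frac54\alpha-\frac12\le0$.

It follows that $z_t=x_i+\alpha_tn_i$. If $y_i=-1$, then $\alpha_t=0$. If $y_i=1$, then $\alpha_t=\frac25(1-(1-\frac54\eta)^t)$, which is at least $0.3$ once $t\ge2/\eta$. For $C$ large we have $l-1\ge2/\eta$, so
$$y_i\langle z_{l-1},c\rangle=y_i(\alpha_{l-1}/2-0.1)\ge0.05 .$$
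By (7), $\mu_w/\Omega_w$ is at least a positive absolute constant once $\Delta$ is large enough. $\square$
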